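\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algbox}[2]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm -- #1}{\sf #2}{\bf end Algorithm}\end{minipage}}\par\medskip}

\begin{document}

\title{Periodic Holiday Gatherings at an Asymptotically Fair Rate\\ or\\
Scheduling Independent Sets with Period $(1+o(1))d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the periodic {\em Holiday Gathering Problem}, each node of a finite graph is given an arithmetic progression of times, and adjacent nodes must get disjoint progressions. The period of a node should be small in terms of its own degree $d$. Amir, Kapah, Kopelowitz, Naor and Porat achieved period at most $2d$. Cliques rule out any guarantee below $d+1$.

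We close this gap asymptotically. There is a function $f$ with $f(d)=(1+o(1))d$, and $f(d)\le 2d$ for all $d\geq 1$, such that every finite graph has a schedule in which each node of degree $d$ has period exactly $f(d)$. The $o(1)$ term depends only on $d$, but it tends to zero very slowly. A randomized algorithm finds the schedule in $O(\log^2\Delta\log n)$ rounds of the ${\cal LOCAL}$ model, with unbounded local computation, given the number of nodes $n$ and the maximum degree $\Delta$.

We also prove the conjecture of Amir et al.\ that period $d+O(1)$ cannot be guaranteed: every bound that is valid for all graphs is at least $d+\Omega(\log\log d)$ for infinitely many $d$.
\end{abstract}

\section{Introduction}\label{s:int}

A married couple can spend a holiday with only one of its two sets of parents, and parents are {\em happy} only when all of their children come. Amir, Kapah, Kopelowitz, Naor and Porat~\cite{AKKNP} turned this predicament into a scheduling problem. Parents are the nodes of a conflict graph, in-laws are adjacent, and the parents who are happy on a given holiday form an independent set. The same model describes radios that interfere with their neighbors. In both settings it helps if the schedule is {\em periodic}, so that each node is served at perfectly regular intervals and can ignore the rest of the calendar.

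\paragraph{How long should parents wait?}
On a clique with $d+1$ nodes, someone must wait $d+1$ holidays between turns. If irregular intervals are allowed, this waiting time can be guaranteed to every node of degree $d$ in every graph~\cite[Theorem 3.1]{AKKNP}. For periodic schedules the guarantee of~\cite[Theorem 5.3]{AKKNP} is $2d$, and to our knowledge it has not been improved. Amir et al.\ asked whether $d+1$ can be reached periodically, and conjectured that periodicity forces an unbounded additive loss.

\paragraph{Connection to divisibility:}
The bound $2d$ comes from rounding $d+1$ up to a power of two. If nodes choose in decreasing order of period, then each earlier neighbor excludes a single residue, as in greedy coloring. This argument needs every period to divide all the larger ones, which forces gaps of ratio at least $2$ between periods. Without divisibility, conflicts are more expensive. Adjacent nodes with periods $100g$ and $101g$ collide whenever their offsets agree modulo $g$, so one neighbor can exclude a hundred residues. A bound close to $d$ requires many nearby periods, and hence many conflicts of this kind. We show that they can be resolved at a vanishing relative cost.

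\subsection{Our Goals}
We keep the four requirements of~\cite{AKKNP}.
\begin{itemize}
\item {\bf A local bound:} The guarantee for a node depends on its degree alone, however large the graph or the degrees of its neighbors.
\item {\bf Periodic:} The happy holidays of a node form one residue class.
\item {\bf Lightweight:} Once the schedule is set, a node stores its period and offset and needs no further communication.
\item {\bf Distributed:} The nodes can set up the schedule in few rounds of communication.
\end{itemize}

\subsection{Our Results and Techniques}
\begin{enumerate}
\item {\bf An asymptotically optimal degree bound} (Theorem~\ref{t:main}). There is a function $f$ with $f(d)/d\to1$, and $f(d)\le2d$ for $d\ge1$, such that every finite graph has a periodic schedule giving each node of degree $d$ the period $f(d)$. The proof has three parts.
\begin{enumerate}
\item We {\em clone} a sparse random independent set into several disjoint ones, with no edges between nodes of different types in their union. In the application, the type of a node is its period. The clones are obtained by resampling given a {\em noisy} observation of the original. The noise lets the clones move away from each other while the procedure stays local (Section~\ref{s:clone}).
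\item Locality lets us apply the local lemma. This gives a list assignment theorem in which a neighbor costs essentially one slot, whatever its type (Section~\ref{s:list}).
\item That theorem handles a bounded range of periods. We cut the whole range into bounded pieces, placing the cuts differently for different holidays so that every period is rarely near a cut (Section~\ref{s:main}).
\end{enumerate}
The improvement is asymptotic. Below a very large constant our $f$ is the power of two used in~\cite{AKKNP}, and we give no explicit rate for the convergence.

\item {\bf A distributed algorithm} (Theorem~\ref{t:dist}). If $n$ and $\Delta$ are known, the schedule is found with high probability in $O(\log^2\Delta\log n)$ rounds of the ${\cal LOCAL}$ model. This model does not charge for local computation or message size.

\item {\bf A lower bound} (Theorem~\ref{t:lower}). Every degree bound for periodic schedules that holds for all graphs is at least $d+\Omega(\log\log d)$ for infinitely many $d$. This proves the separation conjectured in~\cite[Section 6]{AKKNP}. One cannot replace ``infinitely many'' by ``all large'', because powers of two give period $d+1$ when $d=2^j-1$.
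\end{enumerate}

\subsection{Related Work}\label{ss:related}

Besides the degree bound, Amir et al.~\cite{AKKNP} give a schedule that serves one color class per holiday, using prefix-free codes. As they observe, the reciprocals of the periods of the colors must sum to at most one. Such a rule therefore cannot give every color $c$ a period linear in $c$.

Perfectly periodic scheduling of a single resource corresponds to a clique. It was studied by Bar-Noy, Nisgav and Patt-Shamir~\cite{BNP} and by Brakerski, Nisgav and Patt-Shamir~\cite{BrNP}, who obtain nearly optimal schedules when all requested shares are small. From this line of work we take the idea of dividing time into residue classes and subdividing different classes in different ways. In a general graph we must also let the subdivision of one class vary from place to place.

Fair scheduling on conflict graphs was considered by Bar-Noy, Mayer, Schieber and Sudan~\cite{BMSS}. Pinwheel scheduling bounds the gaps between services without making them equal; see Kawamura~\cite{Kaw}, and Mendoza-Cadena, Merino, Nielsen and Schewior~\cite{MMNS} for general independence systems. If only frequencies matter, the problem becomes fractional coloring with local demands, studied by Kelly and Postle~\cite{KP}. Disjoint residue classes are also a topic in number theory. Fornal and Sun~\cite{FS} use Fourier analysis to find two moduli with a large common divisor, and Lemma~\ref{l:fejer} is a simpler statement in a similar spirit.

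We use several standard ideas. Duplicating one part at a time goes back to Erd\H{o}s's argument for complete multipartite hypergraphs~\cite{Erd}. Our resampling step is the Gibbs sampler, run in parallel on well separated nodes as in~\cite{FSY}. Section~\ref{s:list} follows the semi-random method of graph coloring~\cite{MR}. The staggered cuts are a form of the shifting technique of Hochbaum and Maass~\cite{HM} and Baker~\cite{Bak}.

\section{Preliminaries}\label{s:p}

Graphs are finite and simple. The conflict graph $G$ has $n$ nodes and maximum degree $\Delta$. We write $N(v)$ for the neighborhood of $v$ and $[L]=\{1,\dots,L\}$. Holidays are indexed by $\Z$.

\begin{definition}
A {\em periodic schedule} gives each node $v$ a residue class $T_v=a_v+p_v\Z$, so that adjacent nodes have disjoint classes. The positive integer $p_v$ is the {\em period} of $v$.
\end{definition}

We use three known results.
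\begin{itemize}
\item {\bf Bounded differences}~\cite{McD}. If $\Sigma$ is a function of $k$ independent variables, and changing one of them changes $\Sigma$ by at most $c$, then $\Pr[\Sigma\le\E\Sigma-t]\le\exp(-2t^2/(kc^2))$ for $t>0$.
\item {\bf The local lemma}~\cite{EL,CPS}. Consider at most $m$ events determined by independent variables. Suppose that each has probability at most $p$ and shares variables with at most $k$ others, where $k\geq1$ and $epk^2\le1/2$. Then some outcome avoids all the events. It can be found with high probability in $O(\log m)$ rounds of communication in the dependency graph.
\item {\bf Luby's algorithm}~\cite{Lub}. A maximal independent set in a graph with at most $m$ nodes can be found with high probability in $O(\log m)$ rounds.
\end{itemize}
Here ``with high probability'' means with failure probability at most $m^{-c}$, for any fixed $c$.

\section{Cloning a Random Independent Set}\label{s:clone}

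In this section and the next, $H$ is a graph of maximum degree at most $D$. For $X\subseteq V(H)$ and $v\in X$, let $B_X(v,r)$ be the set of nodes within distance $r$ of $v$ in the induced graph $H[X]$.

\begin{definition}\label{d:local}
Let $1\le K\le D$, let $r\geq1$, and let $\Gamma$ be a finite alphabet with a {\em blank} symbol. A random vector $Z\in\Gamma^{V(H)}$ is {\em $(K,r)$-local} if it is generated as follows. Each node is {\em awake} with probability $K/D$ and draws a random {\em seed}, all these choices being independent. Let $X$ be the set of awake nodes. If $v\notin X$ then $Z_v$ is blank. If $v\in X$ then $Z_v$ is determined by $v$, the set $B_X(v,r)$, and the seeds on that set.
\end{definition}

A random set is local if its indicator vector is, with $0$ as the blank. Since information travels only through awake nodes, the balls are small even when $D$ is huge. Indeed, counting paths from $v$ gives
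\begin{equation}\label{e:ball}
\E\big[\,|B_X(v,r)|\ \big|\ v\in X\big]\le\beta(K,r):=1+K+\dots+K^r .
\end{equation}

\subsection{The Cloning Algorithm}

Given a local vector $Z$ and a set $A\subseteq V(H)$, we want copies $Z^1,\dots,Z^L$ of $Z$ that agree outside $A$ and have disjoint supports inside $A$. Call $v\notin A$ {\em faulty} if $Z^1_v,\dots,Z^L_v$ are not all equal. Call $v\in A$ {\em faulty} if at least two of them are not blank.

We draw the seeds of $Z$ once, and write $F(X)$ for the vector they produce when the awake set is $X$. The algorithm has parameters $\eta,\theta\in(0,1)$ and $S\in\mathbb N$, and we put $K'=K/\theta$.

\algbox{Cloning}{
\begin{enumerate}
\item Put each node in $W$ with probability $K'/D$. Put each node of $W$ in $X$ with probability $\theta$.
\item Each $v\in X\setminus A$ records a symbol $Y_v$. With probability $1-\eta$ it is $F_v(X)$, and otherwise it is uniform in $\Gamma$.
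\item Each $u\in W$ draws a uniform {\em stamp} in $[S]$. Call $u$ {\em tied} if another node of $B_W(u,2r)$ has the same stamp.
\item Let $\cal F$ consist of $W$, $X\setminus A$, $Y$, the stamps and the seeds of $Z$. Let $\nu$ be the conditional law of $X\cap A$ given $\cal F$.
\item For each $j\in[L]$, start from $X$ and perform a {\em sweep} with fresh randomness: visit the untied nodes of $W\cap A$ in order of stamps, and resample the membership of each according to $\nu$, conditioned on the current membership of all other nodes. Call the resulting set $X^j$, and output $Z^j=F(X^j)$.
\end{enumerate}}

\begin{lemma}\label{l:clone}
For all $K,r,\Gamma,L$ and $\delta\in(0,1)$ there are $K',r'$ with the following property. If $D\ge K'$, $Z$ is $(K,r)$-local and $A\subseteq V(H)$, then there are $Z^1,\dots,Z^L$, each distributed as $Z$, such that the vector $(Z^1_v,\dots,Z^L_v)_{v\in V(H)}$ is $(K',r')$-local and each node is faulty with probability at most $\delta/D$.
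\end{lemma}

\begin{proof}
Put $\zeta=\delta/(3L^2K)$, $\eta=\delta/(LK)$ and $b=\beta(K,r)/\zeta$. Choose $\theta\le1/2$ with $2\theta(|\Gamma|/\eta)^b\le\zeta$, and then $S\ge\beta(K',2r)/\zeta$. Run the algorithm.

\medskip\noindent{\em The conditional law.}
Let $\psi(y,z)=(1-\eta){\bf 1}[y=z]+\eta/|\Gamma|$, which lies in $[\eta/|\Gamma|,1]$. By Bayes' rule, for $R\subseteq W\cap A$,
\[
\nu(R)\ \propto\ \Big(\frac{\theta}{1-\theta}\Big)^{|R|}\prod_{v\in X\setminus A}\psi\big(Y_v,F_v(R\cup(X\setminus A))\big).
\]
Suppose that $u$ is resampled when the current set is $X'$. The vectors $F(X'\cup\{u\})$ and $F(X'\setminus\{u\})$ agree outside $B=B_{X'\cup\{u\}}(u,r)$. So the odds in favor of including $u$ are
\begin{equation}\label{e:odds}
\frac{\theta}{1-\theta}\prod_{v\in B\setminus A}
\frac{\psi(Y_v,F_v(X'\cup\{u\}))}{\psi(Y_v,F_v(X'\setminus\{u\}))}
\ \le\ 2\theta\,(|\Gamma|/\eta)^{|B|}.
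\end{equation}

\noindent{\em Locality.}
Regard $W$ as the new awake set, and all other random choices at a node as its new seed. The odds in~\eqref{e:odds} are determined by the seeds and current memberships in $B_W(u,2r)$. Hence untied nodes with the same stamp do not affect one another. By induction, the membership of $u$ after stamp $t$ is determined by $B_W(u,2rt)$ and its seeds. Nodes outside $W$ are blank in every copy. The joint vector is therefore $(K',r')$-local with $r'=2rS+r$.

\medskip\noindent{\em The law of a copy.}
Given $\cal F$, the sequence of visited nodes is fixed, and each resampling preserves $\nu$. Thus at any given step of a sweep, the current set has the same joint law with $\cal F$ as $X$ has. In particular $Z^j$ is distributed as $Z$.

\medskip\noindent{\em Faults outside $A$.}
Let $v\notin A$. By the same equality of laws, $\Pr[v\in X,\ Z^j_v\ne Y_v]\le\eta K/D$. If $v\notin X$ then all copies are blank at $v$. So $v$ is faulty with probability at most $L\eta K/D=\delta/D$.

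\medskip\noindent{\em Faults inside $A$.}
Let $u\in A$ and $j\ne k$. We split the event $u\in X^j\cap X^k$ into three cases. Here $B$ is the ball in~\eqref{e:odds} when sweep $j$ visits $u$.
\begin{itemize}
\item {\em The node $u$ is tied.} Then $u\in X$. By~\eqref{e:ball} applied to $W$, this case has probability at most $(K/D)\beta(K',2r)/S\le\zeta K/D$.
\item {\em It is untied and $|B|>b$.} The set $X''$ just after the visit contains $u$ and has $|B_{X''}(u,r)|>b$. Given $\cal F$, this set is distributed as $X$. By~\eqref{e:ball} and Markov's inequality, this case has probability at most $(K/D)\beta(K,r)/b=\zeta K/D$.
\item {\em It is untied and $|B|\le b$.} Condition on $\cal F$, on $X$, on all of sweep $k$, and on sweep $j$ before the visit. These determine $B$ and $X^k$. By~\eqref{e:odds}, $u$ is then included with probability at most $\zeta$. So this case has probability at most $\zeta\Pr[u\in X^k]=\zeta K/D$.
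\end{itemize}
Summing over $j$ and $k$, the node $u$ is faulty with probability at most $3L^2\zeta K/D=\delta/D$.
\end{proof}

\subsection{Cloning One Type at a Time}

From now on every node of $H$ has a {\em type} in $[L]$.

\begin{lemma}\label{l:split}
For all $K,r,L$ and $\delta\in(0,1)$ there are $K',r'$ with the following property. If $D\ge K'$ and $I$ is a $(K,r)$-local independent set, then there are random pairwise disjoint independent sets $I_1,\dots,I_L$, jointly $(K',r')$-local, such that adjacent nodes of $I_1\cup\dots\cup I_L$ have the same type, and
\[
\Pr[v\in I_j]\ge\Pr[v\in I]-L\delta/D\qquad\text{for all $v$ and $j$.}
\]
\end{lemma}

\begin{proof}
Encode a tuple of sets by the vector $Z_v=\{j: v\in I_j\}$, with $\emptyset$ as the blank. For $s=0,\dots,L$ we construct a local tuple such that:
\begin{enumerate}
\item[(i)] each $I_j$ is independent, and adjacent nodes of the union have the same type;
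\item[(ii)] each node of type at most $s$ lies in at most one set;
\item[(iii)] $\Pr[v\in I_j]\ge\Pr[v\in I]-s\delta/D$.
\end{enumerate}
For $s=0$ take $I_1=\dots=I_L=I$. To pass from $s$ to $s+1$, apply Lemma~\ref{l:clone} to $Z$, with $A$ the set of nodes of type $s+1$, and put
\[
I'_j=\{v:\ v\text{ is not faulty and }j\in Z^j_v\}.
\]
The new tuple is local, and (iii) holds because $Z^j$ is distributed as $Z$.

The set $I'_j$ is contained in the $j$th set of the copy $Z^j$, so it is independent. Suppose that $u\in I'_j$ and $v\in I'_k$ are adjacent and have different types. One of them, say $v$, is outside $A$. As $v$ is not faulty, $Z^j_v=Z^k_v\ne\emptyset$. Then $u$ and $v$ violate (i) in the copy $Z^j$, a contradiction. This proves (i).

A non-faulty node of $A$ is non-blank in at most one copy, so it lies in at most one $I'_j$. A non-faulty node $v$ of type at most $s$ lies in $I'_j$ exactly when $j\in Z^1_v$, and $|Z^1_v|\le1$. This proves (ii).
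\end{proof}

\section{A List Assignment Algorithm}\label{s:list}

We now isolate the conflict between nearby periods. A frame will stand for a residue class modulo some $g$. A node of period $\ell g$ has type $\ell$ and sees the frame as $\ell$ slots.

\begin{definition}\label{d:inst}
An {\em $(L,D)$-instance} consists of a graph $H$ of maximum degree at most $D$ with types in $[L]$, a set $\cal C$ of at most $D$ {\em frames}, and a list $\Lambda(v)\subseteq{\cal C}\times[L]$ of {\em slots} for each node. An {\em assignment} gives some of the nodes one slot each from their lists. It is {\em legal} if any two adjacent nodes assigned in the same frame have the same type and different slots.
\end{definition}

In a maximal partial list coloring, an uncolored node has at least as many colored neighbors as it has colors in its list. We aim for nearly the same property for legal assignments.

\subsection{One Frame}

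\begin{lemma}\label{l:frame}
For all $L$ and $\gamma\in(0,1)$ there are $K,r$ such that the following holds for all sufficiently large $D$. Every $(L,D)$-instance with one frame has a $(K,r)$-local random legal assignment in which the probabilities $a(v)=\Pr[v\text{ is assigned}]$ satisfy
\begin{equation}\label{e:frame}
\gamma D\,a(v)+\sum_{u\in N(v)}a(u)\ \ge\ |\Lambda(v)|-\gamma\qquad\text{for all }v.
\end{equation}
Unassigned nodes are blank, so $a(v)\le K/D$.
\end{lemma}

\begin{proof}
Identify the slots with $[L]$. Put $c_v=|\Lambda(v)|$, $K_0=1/\gamma$ and $S=\lceil4LK_0/\gamma\rceil$, and assume $D\ge S$. We first build a random greedy independent set $I$ that favors long lists. Each node is awake with probability $K_0/D$. An awake node $v$ draws a uniform $\sigma_v\in[S]$ and acts at time $(L-c_v)S+\sigma_v$. It joins $I$ if no neighbor has joined earlier and no awake neighbor acts at the same time. The set $I$ is $(K_0,(L+1)S)$-local.

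Let $x_v=\Pr[v\in I]$ and $N^+(v)=\{u\in N(v):c_u\ge c_v\}$. Let $\cal E$ be the event that some node of $N^+(v)$ joins when the process is run with $v$ forced to sleep. It is independent of the choices of $v$, and $\Pr[{\cal E}]\le K_0/D+\sum_{u\in N^+(v)}x_u$.

A node does not affect the process before it acts, and the neighbors that act before $v$ belong to $N^+(v)$. So an awake $v$ joins unless $\cal E$ occurs or an awake neighbor acts at the same time. The latter has probability at most $K_0/S$. Hence
\[
\gamma D\,x_v+\sum_{u\in N^+(v)}x_u\ \ge\ 1-\frac{K_0}D-\frac{K_0}S\ \ge\ 1-\frac\gamma{2L}.
\]
Multiplying by $c_v\le L$, and using $c_u\ge c_v$ on $N^+(v)$, we get
\[
\gamma D\,c_vx_v+\sum_{u\in N(v)}c_ux_u\ \ge\ c_v-\gamma/2 .
\]
Apply Lemma~\ref{l:split} to $I$ with $\delta=\gamma/(4L^2)$, and give $v$ the slot $j$ if $v\in I_j$ and $j\in\Lambda(v)$. This assignment is local and legal, and $a(v)\ge c_vx_v-L^2\delta/D$. Substituting into the last display loses at most $(\gamma D+D)L^2\delta/D\le\gamma/2$.
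\end{proof}

\subsection{Many Frames}

We process the frames in small batches. By~\eqref{e:frame}, the slots that a node loses are paid for either by assigned neighbors or by its own chance of being assigned. Few nodes can stay unassigned after many such chances. We detect these nodes by a weight and serve them greedily.

Given $L$ and $\varepsilon\in(0,1)$, put
\[
M=8L/\varepsilon,\qquad\gamma=\frac{\varepsilon}{4(M+1)},\qquad P=\lceil2KL/\gamma\rceil,
\]
where $K$ and $r$ come from Lemma~\ref{l:frame}. For $D\ge P$ we can divide the frames into $P$ batches, each of size at most $2D/P\le\gamma D/(KL)$.

A node is {\em open}, {\em drawn} or {\em retired}. Initially every node $v$ is open and has weight $w(v)=1$.

\algbox{Phased List Assignment}{
\par\smallskip For each batch in turn:
\begin{enumerate}
\item Independently for each frame of the batch, apply Lemma~\ref{l:frame} to the graph induced on the open nodes, with their current lists in that frame. Let $\rho(v)$ be the probability that $v$ is offered at least one slot in this experiment. Fix an outcome for which Step 2 satisfies (A) and (B) below.
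\item Each node that is offered a slot takes one and becomes drawn. Each other open node $v$ divides its weight by $1-\rho(v)$. Delete the batch from all lists.
\item Retire the open nodes of weight above $M$, one at a time. If the current list of such a node is not empty, it takes a slot from the list, and the entire frame of that slot is deleted from the lists of its neighbors.
\end{enumerate}}

We put $\rho(v)=0$ if $v$ is not open. The requirements, for every node $v$, are:
\begin{enumerate}
\item[(A)] at least $\sum_{u\in N(v)}\rho(u)-D^{0.9}$ neighbors of $v$ become drawn in this phase;
\item[(B)] the total weight of the neighbors of $v$ that are not drawn grows by at most $D^{0.9}$.
\end{enumerate}
By the size of the batches, $\rho(v)\le\gamma/L\le1/2$. Open nodes start each phase with weight at most $M$, so no weight ever exceeds $2M$.

\begin{lemma}\label{l:lll}
If $D$ is large in terms of $L$ and $\varepsilon$, then in each phase the violations of {\rm(A)} and {\rm(B)} satisfy the hypothesis of the local lemma. In particular, the required outcome exists.
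\end{lemma}

\begin{proof}
Each requirement says that $\Sigma\ge\E\Sigma-D^{0.9}$ for a sum
\[
\Sigma=\sum_{u\in N(v)\text{ open}}\alpha_u{\bf 1}[u\text{ is offered a slot}],\qquad 0\le\alpha_u\le2M .
\]
For (A) take $\alpha_u=1$. For (B) take $\alpha_u=w(u)/(1-\rho(u))$. The new total weight of the surviving open neighbors is then $\sum_u\alpha_u-\Sigma$, whose expectation is the old total $\sum_uw(u)$.

Let $m=\lceil D^{1/4}\rceil$. Call a frame {\em crowded} if at least $m$ neighbors of $v$ are awake in its experiment. This has probability at most $K^m/m!$. Define $\Sigma'$ like $\Sigma$, but ignoring offers from crowded frames. Then $\Sigma'\le\Sigma$, and $\E[\Sigma-\Sigma']\le2MD^2K^m/m!\le1$ for large $D$. Changing the outcome in one frame changes $\Sigma'$ by at most $2Mm$. By bounded differences, the requirement fails with probability at most
\[
\exp\Big(-\frac{2(D^{0.9}-1)^2}{D(2Mm)^2}\Big)=\exp(-\Omega(D^{0.3})).
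\]
The requirement depends only on random choices within distance $r+1$ of $v$ in $H$. It therefore shares variables with at most $2(D+1)^{2r+2}$ others. Since $r$ does not depend on $D$, the claim follows.
\end{proof}

\begin{theorem}\label{t:list}
For all $L$ and $\varepsilon\in(0,1)$ there is $D_0(L,\varepsilon)$ such that every $(L,D)$-instance with $D\ge D_0$ has a legal assignment in which each unassigned node $v$ has at least $|\Lambda(v)|-\varepsilon D$ assigned neighbors.
\end{theorem}

\begin{proof}
Run the algorithm. The slots taken in Step 2 are legal among themselves by Lemma~\ref{l:frame}. A slot taken in Step 3 lies in a frame of a later batch, which no neighbor has used or will use. So the assignment is legal.

By (B), the neighbors of a node that are not drawn have total weight at most $D+PD^{0.9}\le2D$ at the end. Hence a node has at most $2D/M$ retired neighbors, and Step 3 deletes at most $2DL/M=\varepsilon D/4$ slots from its list in total.

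Consider a phase with $k$ frames that starts with $v$ open, and let $\lambda\le Lk$ be the number of slots of the batch in the current list of $v$. Let $s(u)$ be the sum of the probabilities $a(u)$ over the batch, with $s(u)=0$ if $u$ is not open. Since $s(u)\le\gamma/L$ and the frames are independent, $\rho(u)\ge s(u)-s(u)^2\ge(1-\gamma/L)s(u)$. Summing~\eqref{e:frame} over the batch gives
\[
\gamma D\rho(v)+\sum_{u\in N(v)}\rho(u)\ \ge\ (1-\gamma/L)(\lambda-\gamma k)\ \ge\ \lambda-2\gamma k .
\]
By (A), at least $\lambda-2\gamma k-\gamma D\rho(v)-D^{0.9}$ neighbors of $v$ are drawn in this phase.

Now let $v$ be unassigned at the end, and sum this bound over the phases that start with $v$ open. Either $v$ stayed open throughout or it retired with an empty list. In both cases the numbers $\lambda$ sum to at least $|\Lambda(v)|-\varepsilon D/4$, where $\Lambda(v)$ is the original list. The numbers $k$ sum to at most $D$. The numbers $\rho(v)$ sum to at most the final weight $\prod(1-\rho(v))^{-1}\le2M$. So the number of drawn neighbors of $v$ is at least
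\[
|\Lambda(v)|-\frac{\varepsilon D}4-2\gamma(M+1)D-PD^{0.9}
=|\Lambda(v)|-\frac{3\varepsilon D}4-PD^{0.9},
\]
which is at least $|\Lambda(v)|-\varepsilon D$ for large $D$.
\end{proof}

For use in Section~\ref{ss:dist}, we enlarge $D_0$ so that $D_0\ge L$ and $\log D_0\ge Pr$.

\section{An Asymptotically Optimal Periodic Degree-bound Algorithm}\label{s:main}

\subsection{Cuts, Frames and Periods}

Nothing in this subsection depends on the conflict graph. Let $\Theta(q)=D_0\big(6^{2q},\,1/(q6^{2q})\big)$. Fix a power of two $Q\ge\max\{32,\Theta(16)\}$, and put $g_s=Q6^s$ for $s\ge0$. Choose powers of two $16=q_0\le q_1\le\cdots$, tending to infinity, such that for all $s$
\begin{equation}\label{e:q}
q_{s+2q_s}\le2q_s,\qquad 2q_s\mid g_s,\qquad g_s\ge\Theta(q_s).
\end{equation}
To obtain such a sequence, hold each value $q$ for at least $2q$ indices, and then double it at an index $s$ so large that $4q\mid g_s$ and $g_s\ge\Theta(2q)$.

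\begin{definition}
An integer $s\ge0$ is a {\em cut} of the holiday $t$ if $s=0$ or $t\equiv s\pmod{q_s}$. A {\em frame of stage $s$} is a residue class modulo $g_s$ whose members have $s$ as a cut.
\end{definition}

By~\eqref{e:q}, $q_{s'}$ divides $2q_s$ for $s\le s'\le s+2q_s$. So the cuts of $t$ in this range depend only on $t$ modulo $g_s$. Moreover, one of $s+1,\dots,s+2q_s$ is congruent to $t$ modulo $2q_s$, and is therefore a cut. Thus all members of a frame $C$ of stage $s$ have the same next cut after $s$. We denote it by $s^+(C)$, and note that $s^+(C)\le s+2q_s$.

\begin{definition}\label{d:f}
For $d<Q$, let $f(d)$ be the least power of two exceeding $d$. For $d\ge Q$, let $f(d)$ be the least number $p=Q2^a3^b$, with integers $a,b\ge0$, such that
\begin{equation}\label{e:adm}
p\Big(1-\frac{|a-b|+2}{q_{\min\{a,b\}}}\Big)\ge d .
\end{equation}
\end{definition}

\begin{lemma}\label{l:f}
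The function $f$ is well defined, $d<f(d)\le2d$ for $d\ge1$, and $f(d)/d\to1$.
\end{lemma}

\begin{proof}
The bounds are clear for $d<Q$, so let $d\ge Q$. The numbers $c6^jQ$ with $c\in\{2,3,4,6,9\}$ and $j\ge0$ start at $2Q$, and consecutive ones have ratio at most $3/2$. So one of them lies in $[4d/3,2d]$. It has $|a-b|\le2$, and it satisfies~\eqref{e:adm} because every $q_s$ is at least $16$. Also,~\eqref{e:adm} implies $p>d$.

Fix $\varepsilon\in(0,1)$. Since $\log_62$ is irrational, its multiples are dense modulo $1$. Hence there is $R$ such that, for all large $x$, the interval $[x,(1+\varepsilon)x]$ contains a number $Q2^i6^j$ with $0\le i\le R$ and $j\geq 0$. Take $x=d/(1-\varepsilon)$. As $d$ grows, $j$ tends to infinity, so eventually $(R+2)/q_j\le\varepsilon$ and~\eqref{e:adm} holds. Thus $f(d)\le d(1+\varepsilon)/(1-\varepsilon)$ for all large $d$.
\end{proof}

\subsection{A Sequential Algorithm}

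Put $p_v=f(\deg v)$. Call $v$ {\em large} if $\deg v\ge Q$, and {\em small} otherwise. A large node $v$ {\em fits} a frame $C$ of stage $s$ if $g_s$ divides $p_v$ and $p_v$ is a proper divisor of $g_{s^+(C)}$. In this case $C$ is a union of $p_v/g_s<6^{2q_s}$ residue classes modulo $p_v$. These are the slots of $v$ in $C$. We number them from $1$, in the same way for all nodes of the same period.

\algbox{Staggered Degree-bound Scheduling}{
\begin{enumerate}
\item For each $s\ge0$ with $g_s\le2\Delta$, in decreasing order, perform stage $s$:
\begin{enumerate}
\item Let $H$ be induced on the unscheduled large nodes that fit some frame of stage $s$. Give $v$ the type $p_v/g_s$.
\item Let $\Lambda_s(v)$ consist of the slots of $v$, in the frames of stage $s$ that it fits, which are disjoint from $T_u$ for all scheduled neighbors $u$.
\item Apply Theorem~\ref{t:list} with $L=6^{2q_s}$, $D=Lg_s$ and $\varepsilon=1/(q_sL)$. Each assigned node $v$ becomes scheduled, with its slot as $T_v$.
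\end{enumerate}
\item In non-increasing order of degree, give each small node $v$ a class modulo $p_v$ that is disjoint from the classes of its scheduled neighbors.
\end{enumerate}}

Step 1(c) is justified: there are at most $g_s\le D$ frames, each node of $H$ has degree less than $p_v\le D$, and $D\ge\Theta(q_s)$. The error term is $\varepsilon D=g_s/q_s$.

\begin{lemma}\label{l:valid}
Adjacent nodes scheduled in Step 1 have disjoint classes.
\end{lemma}

\begin{proof}
For nodes scheduled in different stages this follows from Step 1(b). Different frames of one stage are disjoint. Adjacent nodes in the same frame have the same type and different slots, so they receive different classes with the same modulus.
\end{proof}

\begin{lemma}\label{l:all}
Every large node is scheduled in Step 1.
\end{lemma}

\begin{proof}
Suppose that $v$ is never scheduled. Write $p=p_v=Q2^a3^b$, $m=\min\{a,b\}$ and $m'=\max\{a,b\}$. The node $v$ fits frames only in stages $s\le m$. All these stages are performed, since $g_m\le p\le2\Delta$. Put $\Lambda_s(v)=\emptyset$ if $v$ fits no frame of stage $s$. Let $\cal S$ be the set of residue classes modulo $p$ that lie in some frame that $v$ fits.

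First we show that $\cal S$ is large. The holidays with a cut in $\{m+1,\dots,m'\}$ have density at most $|a-b|/q_m$. Let $t$ be any other holiday, let $s$ be its largest cut not exceeding $m$, and let $C=t+g_s\Z$. Then $C$ is a frame with $s^+(C)>m'$. Since $g_s\mid p\mid g_{m'}$, the node $v$ fits $C$, and $t+p\Z\in\cal S$. Therefore
\[
|{\cal S}|\ge p\,(1-|a-b|/q_m).
\]

Next we count the slots withheld in Step 1(b). Suppose that a neighbor $u$, scheduled in stage $s'>s$, has a class meeting a frame $C$ of stage $s$ that $v$ fits. A holiday in $T_u\cap C$ has $s'$ as a cut, so $s'\ge s^+(C)$. Thus $p$ is a proper divisor of $g_{s'}$, and $g_{s'}$ divides $p_u$. It follows that $s'>m$, and that $T_u$ meets only one residue class modulo $p$. So if $d'$ is the number of neighbors of $v$ scheduled in stages above $m$, then
\[
\sum_{s\le m}|\Lambda_s(v)|\ge|{\cal S}|-d' .
\]

By Theorem~\ref{t:list}, at least $|\Lambda_s(v)|-g_s/q_s$ neighbors of $v$ are scheduled in stage $s$, for each $s\le m$. By~\eqref{e:q}, the numbers $g_s/q_s$ grow by a factor of at least $3$ from one index to the next. Their sum over $s\le m$ is therefore at most $\frac32g_m/q_m<2p/q_m$. Altogether,
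\[
\deg v\ >\ d'+(|{\cal S}|-d')-\frac{2p}{q_m}\ \ge\ p\Big(1-\frac{|a-b|+2}{q_m}\Big),
\]
which contradicts~\eqref{e:adm}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t:main}
There is a function $f$, with $f(d)=(1+o(1))d$ as $d\to\infty$ and $f(d)\le2d$ for all $d\ge1$, such that every finite graph has a periodic schedule in which each node of degree $d$ has period exactly $f(d)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:f}, \ref{l:valid} and~\ref{l:all}, it remains to check Step 2, which is the greedy rule of~\cite{AKKNP}. The period of a small node $v$ divides $Q$, and hence divides the period of every large node. It also divides the periods of the small nodes scheduled before $v$. Each scheduled neighbor thus excludes one class modulo $p_v$. Since $p_v>\deg v$, a class remains.
\end{proof}

\subsection{The Distributed Algorithm}\label{ss:dist}

In the ${\cal LOCAL}$ model, the nodes exchange messages with their neighbors in synchronous rounds, with no limit on message size or local computation.

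\begin{theorem}\label{t:dist}
If the nodes know $n$ and $\Delta\ge2$, then a schedule as in Theorem~\ref{t:main} can be found with probability at least $1-1/n$ in $O(\log^2\Delta\log n)$ rounds of the ${\cal LOCAL}$ model.
\end{theorem}

\begin{proof}
There are $O(\log\Delta)$ stages. In each of them $L\le g_s\le2\Delta$, so $D\le4\Delta^2$. Consider one phase of Phased List Assignment.

The construction in Lemma~\ref{l:frame} is the same for every graph: the output at a node is determined by its ball of radius $r$, with the types, lists and random choices there. So in $O(r)$ rounds a node can compute $\rho$ on its neighborhood and test (A) and (B). By Lemma~\ref{l:lll} and the distributed local lemma, Steps 1 and 2 take $O(r\log n)$ rounds.

For Step 3, consider the pairs $(v,C)$ in which $v$ is about to retire and has a slot of the frame $C$ in its list. Join two pairs if they have the same node, or adjacent nodes and the same frame. A maximal independent set of pairs gives a valid execution of Step 3: the selected nodes go first, and the others then find their lists empty. Luby's algorithm finds such a set in $O(\log n)$ rounds.

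A stage thus takes $O(Pr\log n)$ rounds, with an absolute implied constant, and $Pr\le\log D_0\le\log D=O(\log\Delta)$. The small nodes have a constant number of different periods. For each period, in decreasing order, we use a maximal independent set of pairs (node, available residue) in the same way. There are $O(\log^2\Delta)$ calls to randomized subroutines, and a union bound finishes the proof.
\end{proof}

\section{A Lower Bound for Periodic Schedules}\label{s:lower}

We show that the error term in Theorem~\ref{t:main} cannot be made bounded, even if nodes of the same degree may have different periods. The first lemma says that a nearly full schedule can leave a residue class free only if some period shares a large divisor with its modulus.

\begin{lemma}\label{l:fejer}
Let $T_u=a_u+p_u\Z$, $u\in U$, be a finite nonempty family of disjoint residue classes, all disjoint from some residue class modulo $M$. Let $y=\max_u\gcd(p_u,M)$. Then $1-\sum_u1/p_u\ge1/y$.
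\end{lemma}

\begin{proof}
Translate so that the free class is $M\Z$, and put $g_u=\gcd(p_u,M)$. The relative density of uncovered integers in $t+M\Z$ is
\[
h(t)=1-\sum_u\frac{g_u}{p_u}\,{\bf 1}[t\equiv a_u \ (\mathrm{mod}\ g_u)].
\]
So $h\ge0$ and $h(0)=1$. The Fej\'er kernel $\kappa(x)=\big(\sin(\pi x/y)/(\pi x/y)\big)^2$ is nonnegative, has $\kappa(0)=1$, and has Fourier transform $y\max\{0,1-y|\xi|\}$. By Poisson summation, its sum over any residue class with modulus $g\le y$ is exactly $y/g$. Hence
\[
1\le\sum_{t\in\Z}\kappa(t)h(t)=y\Big(1-\sum_u\frac1{p_u}\Big).\qedhere
\]
\end{proof}

Fix an integer $k\ge1$. Put $Y_j=(k+5)^{136^j}$ and $N=Y_{3k+1}$. For $i=1,2,3$ let $P_i=\lfloor\sqrt i\,N\rfloor$. The graph $G_k$ consists of three disjoint cliques $U_1,U_2,U_3$ with $|U_i|=P_i-k$, together with a {\em hub} adjacent to all other nodes.

Assume, for a contradiction, that $G_k$ has a periodic schedule with $p_v\le\deg v+k$ for all $v$. Then the hub has period at most $5N$, and each $u\in U_i$ has a {\em shortfall} $e_u=P_i-p_u\ge0$. Let $\rho_i=1-\sum_{u\in U_i}1/p_u\geq 0$ be the density of the holidays unused by $U_i$. Then
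\begin{equation}\label{e:budget}
P_i\rho_i+\sum_{u\in U_i}\frac{e_u}{p_u}=P_i-|U_i|=k .
\end{equation}
In particular $p_u\ge P_i/(k+1)$ for $u\in U_i$. Define
\[
E_u=\{a-x:\ a\in T_u,\ x\in\Z,\ 0\le x<e_u\}.
\]

\begin{lemma}\label{l:window}
No integer belongs to more than $3k$ of the sets $E_u$.
\end{lemma}

\begin{proof}
The $P_i$ holidays $t,\dots,t+P_i-1$ serve each of the $P_i-k$ nodes of $U_i$ at least once. If $t\in E_u$, they serve $u$ at least twice. This can happen for at most $k$ nodes of each clique.
\end{proof}

We will contradict Lemma~\ref{l:window} by aligning the sets $E_u$ one at a time. The irrational ratios between the clique sizes keep the shortfalls that we use from being too small. Given a positive integer $M$, call a clique {\em $Z$-resonant} if it has a node $u$ with $\gcd(p_u,M)\ge N/Z$ and $e_u<N/Z^8$.

\begin{lemma}\label{l:res}
If $Z\ge5$, $Z^8\le N$ and $M\le ZN$, then at most one clique is $Z$-resonant.
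\end{lemma}

\begin{proof}
Suppose that $U_i$ and $U_j$ are, with $i\ne j$ and with witnesses of periods $p$ and $p'$. The numbers $\gcd(p,M)$ and $\gcd(p',M)$ both divide $M$, so their greatest common divisor is at least $(N/Z)^2/M\ge N/Z^3$. Its square divides $jp^2-ip'^2$, which is nonzero since $\sqrt{j/i}$ is irrational. Thus $|jp^2-ip'^2|\ge N^2/Z^6$.

On the other hand, $0\le\sqrt i\,N-p\le2N/Z^8$, so $0\le iN^2-p^2\le8N^2/Z^8$. The same holds for $j$ and $p'$. Hence $jp^2$ and $ip'^2$ both lie in $[ijN^2-24N^2/Z^8,\ ijN^2]$. This gives $Z^2\le24$, a contradiction.
\end{proof}

\begin{lemma}\label{l:align}
For $j=0,\dots,3k+1$ there are $j$ distinct clique nodes such that:
\begin{enumerate}
\item[(i)] their periods and the period of the hub have a positive common multiple $M\le Y_jN$;
\item[(ii)] their sets $E_u$ contain a common interval $J$ of $N/Y_j$ consecutive integers.
\end{enumerate}
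\end{lemma}

\begin{proof}
For $j=0$, let $M$ be the period of the hub and let $J$ be any interval of the required length. Suppose that the claim holds for some $j\le3k$. Write $Y=Y_j$, so that $Y_{j+1}=Y^{136}\le N$. By Lemma~\ref{l:res}, one of the three cliques, say $U_i$, is neither $Y^2$-resonant nor $Y^{17}$-resonant.

Let $U=\{u\in U_i:\gcd(p_u,M)<N/Y^2\}$. Each node of $U_i\setminus U$ has shortfall at least $N/Y^{16}$. By~\eqref{e:budget},
\[
1-\sum_{u\in U}\frac1{p_u}=\rho_i+\sum_{u\in U_i\setminus U}\frac1{p_u}\le\frac{kY^{16}}N<\frac{Y^{17}}N<1 .
\]
So $U$ is not empty. The class of the hub contains a class modulo $M$, and Lemma~\ref{l:fejer} gives a node $u\in U$ for which $g=\gcd(p_u,M)$ satisfies
\[
N/Y^{17}\le g<N/Y^2 .
\]
Since $U_i$ is not $Y^{17}$-resonant, $e_u\ge N/Y^{136}$. Since $p_u\ge N/(k+1)>g$, the period $p_u$ does not divide $M$, so $u$ has not been chosen before. We add $u$ to the chosen nodes.

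For (i), the least common multiple of $M$ and $p_u$ is $Mp_u/g\le2Y^{18}N\le Y^{136}N$.

For (ii), translating $J$ by a multiple of $M$ keeps it inside the sets of the nodes chosen earlier. The set $T_u+M\Z$ is a residue class modulo $g$, and $g<|J|$. So after such a translation, one of the last $g$ elements of $J$ is some $a\in T_u$. Both $|J|-g$ and $e_u$ are at least $N/Y^{136}$. Hence the $N/Y^{136}$ consecutive integers ending at $a$ lie in $J\cap E_u$.
\end{proof}

\begin{theorem}\label{t:lower}
For every $k\ge1$, every periodic schedule of $G_k$ has a node $v$ with $p_v>\deg v+k$. Consequently there is an absolute constant $c>0$ such that, if every finite graph has a periodic schedule with $p_v\le\varphi(\deg v)$ for all $v$, then $\varphi(d)\ge d+c\log\log d$ for infinitely many $d$.
\end{theorem}

\begin{proof}
Lemma~\ref{l:align} with $j=3k+1$ contradicts Lemma~\ref{l:window}, which proves the first statement. All degrees in $G_k$ lie between $N-k$ and $5N$, and $\log\log(5N)=O(k)$. So for each $k$ there is a $d\ge N-k$ with $\varphi(d)>d+k\ge d+c\log\log d$.
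\end{proof}

\section{Open Problems}\label{s:open}

The leading constant for periodic schedules is $1$, as it is for non-periodic ones, but the additive loss is unbounded. Its order of growth remains open. Our bounds are $\Omega(\log\log d)$ infinitely often and $o(d)$, and the repeated use of Lemma~\ref{l:clone} makes the latter very weak quantitatively. Is $d+O(d^{1-c})$ achievable for some $c>0$?

\paragraph{The dynamic setting.}
Like the degree-bound algorithm of~\cite{AKKNP}, ours works from long periods down to short ones and assumes a fixed graph. We do not know whether period $(1+o(1))d$ can be maintained, with few changes to the schedule, while edges are inserted and deleted.

\end{document}
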